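\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Prt}{\widetilde{\Pr}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\tb}{\bar\theta}
\newcommand{\qb}{\bar q}

\title{Multi-agent Bayesian Learning with Slow Adjustment:\\ A Sharp Threshold for Reaching Complete Information Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players repeatedly play a continuous game whose payoffs depend on an unknown parameter from a finite set. In each step they move toward an equilibrium, or a Lipschitz best response, for a public Bayesian belief. Such dynamics have self-confirming fixed points that are not equilibria of the true game, and the usual remedy is deliberate exploration. We prove that slow adjustment makes exploration unnecessary. Let player $i$ have $d_i$ strategy coordinates and stepsize about $c_i/k$ in step $k$. If $\sum_i d_ic_i<1/2$, then in every continuously differentiable concave game, from almost every initial state, play can converge only to a complete information Nash equilibrium. No identifiability, interiority or nondegeneracy is needed. The threshold is sharp: for any two or more players with scalar strategies and $\sum_i c_i>1/2$, there is a quadratic potential game in which best response learning fails with probability 1 from an open set of initial states. Slower players learn higher derivatives of their payoffs, and in analytic games they learn the payoff functions entirely. With more than two parameter values, we assume either that the broadcast omits polynomially small probabilities, or that strategies are scalar, responses are H\"older in the belief and stepsizes are generic. The proof rests on a Liouville theorem for Bayes' rule in log-odds coordinates.
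\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Bayesian learning, Learning in games, Self-confirming equilibrium, Inertia, Volume preservation}

\section{Problem Setup}\label{sec:model}

We work in the model of Wu, Amin and Ozdaglar \cite{WAO20}. A finite set $I$ of players plays the same game in steps $k=1,2,\dots$. Player $i$ chooses $q_i$ from a compact convex set $Q_i\subset\R^{d_i}$ with nonempty interior. Write $Q=\prod_iQ_i$ and $d=\sum_id_i$. The game depends on a parameter $s$ in a finite set $S$, whose true value $s^*$ is unknown.

Given $q\in Q$ and $s\in S$, an outcome $y$ is drawn from a density $\phi^s(y|q)$ with respect to a fixed $\sigma$-finite measure $dy$. The outcome may be the payoff vector itself or, for instance, a market price. Player $i$ receives $\pi_i(q,y)$, with mean
\[
u_i^s(q)=\int \pi_i(q,y)\,\phi^s(y|q)\,dy .
\]
The functions $\phi^s$ and $\pi_i$ are jointly Borel. For a belief $\theta\in\Delta(S)$, let $[\theta]$ be its support and let $\EQ(\theta)$ be the set of Nash equilibria for the payoffs $\sum_s\theta(s)u_i^s$. The point mass on $s^*$ is $\theta^*$, and the elements of $\EQ(\theta^*)$ are the \emph{complete information equilibria}.

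\medskip
\noindent\textbf{Belief update.} In step $k$ the profile $q^k$ is played. Conditionally on the past, the outcome $y^k$ has density $\phi^{s^*}(\cdot|q^k)$. An information system, starting from a prior $\theta^1$ with full support, computes
\begin{equation}\tag{$\theta$-update}
\theta^{k+1}(s)=\frac{\theta^k(s)\phi^s(y^k|q^k)}{\sum_{s'}\theta^k(s')\phi^{s'}(y^k|q^k)} .
\end{equation}
It broadcasts a belief $\hat\theta^{k+1}$, which equals $\theta^{k+1}$ unless we say otherwise.

\medskip
\noindent\textbf{Strategy update.} Player $i$ has a Borel map $h_i:\Delta(S)\times Q_{-i}\to Q_i$ that gives her preferred strategy. She moves toward it with stepsize $a_i^k\in[0,1]$:
\begin{equation}\tag{$q$-update}\label{eq:q}
q_i^{k+1}=(1-a_i^k)\,q_i^k+a_i^k\,h_i(\hat\theta^{k+1},q_{-i}^k).
\end{equation}
We write $h(\theta,q)=(h_i(\theta,q_{-i}))_{i\in I}$. Both rules of \cite{WAO20} have this form.
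\begin{enumerate}
\item In \emph{learning with equilibrium strategies}, $h(\theta,q)=g(\theta)$ for a selection $g(\theta)\in\EQ(\theta)$.
\item In \emph{learning with best response strategies}, $h_i(\theta,q_{-i})$ maximizes $\sum_s\theta(s)u_i^s(\cdot,q_{-i})$.
\end{enumerate}

A pair $(\tb,\qb)$ is a \emph{fixed point} if $\qb\in\EQ(\tb)$ and every $s\in[\tb]$ induces the true outcome distribution at $\qb$. Such a belief can be wrong about the payoff from deviating, so $\qb$ need not lie in $\EQ(\theta^*)$. Throughout, $\vol$ is Lebesgue measure, and ``almost every initial state'' refers to Lebesgue measure on $\Delta(S)\times Q$.

\section{Our Contributions and Related Literature}

The central question about these dynamics is when they lead to an equilibrium of the true game. Wu, Amin and Ozdaglar \cite{WAO20,WAO22} prove convergence to fixed points and give two sufficient conditions for the limit to be a complete information equilibrium. Either the parameter is identified at every equilibrium, or payoffs are concave and the limit belief is correct on a whole neighborhood of the limit profile. Both conditions fail in their Cournot example. For such games they propose exploration, and they leave open how self-interested players could be brought to explore.

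We show that a single number computed from the stepsizes can replace these conditions on the game. For stepsizes $a_i^k\sim c_i/k$, this number is the \emph{total speed} $\kappa=\sum_id_ic_i$.

\textbf{[Convergence]} Suppose that $\kappa<1/(2r)$ and that the mean payoffs are $r$ times continuously differentiable. If play converges, every parameter that survives in the limit belief predicts the correct payoff derivatives up to order $r$ at the limit (Theorem \ref{thm:jet}). This holds with probability 1 from almost every initial state, whether or not the preferred strategies come from optimization. For $r=1$ and concave payoffs, the limit is therefore a complete information equilibrium (Theorem \ref{thm:nash}). The result covers interior fixed points, however degenerate. It also covers boundary fixed points, such as a pessimistic firm staying out of a market, where the preferred strategy does not respond to the belief at all. In analytic games, sufficiently slow players reject every parameter whose payoff functions differ from the true ones (Corollary \ref{cor:analytic}).

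\textbf{[Threshold]} The constant $1/(2r)$ is optimal for every $r$. For best response learning with scalar strategies and two parameter values, we obtain an exact dichotomy for every number of players and every profile of speeds. Wrong limits are excluded in all admissible games if and only if $\sum_ic_i\le1/2$ (Theorem \ref{thm:sharp}). Thus players who are each very slow can be too fast as a group.

\textbf{[Method]} A single player who approaches a fixed target with stepsize $c/k$ stays at distance of order $k^{-c}$ from it. She collects information of order $\sum_kk^{-2c}$ about the slope there, and this is infinite when $c\le1/2$. In the actual dynamics the target moves with the belief and with the other players. This feedback could steer play quickly onto an uninformative set, and the task is to bound its effect without knowing its form.

We do so by tracking volume. In log-odds coordinates, Bayes' rule is a translation that depends on the strategy and the outcome, so it preserves volume. The first $k$ strategy updates contract volume by a factor of at most $k^{\kappa+o(1)}$. A parameter with a wrong slope, however, survives only if most play up to step $k$ lies in a set of volume about $k^{-1/2}$. The remaining obstacle is that the log-odds of rejected parameters escape to $-\infty$ and can carry volume with them. We remove these coordinates by a censoring argument on several time scales.

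Volume preservation has long been used to show that mixed equilibria of known games are not asymptotically stable; see Eshel and Akin \cite{EA83} and Flokas et al.\ \cite{FVLMP20}. We borrow that idea and apply it quantitatively to the joint law of beliefs and strategies. We also use the classical Hellinger martingale \cite{Kak48} and a standard sublevel set estimate \cite{CCW99}. The last step of Theorem \ref{thm:nash}, from local agreement and concavity to equilibrium, follows \cite[Proposition 4]{WAO20}. There local agreement is a hypothesis, and here the dynamics produce it.

\textbf{[Comparison with earlier work on incomplete learning]} The fixed points above are analogues of self-confirming equilibria \cite{FL93}. Learners who generate their own data can stop at such points in bandit and pricing problems \cite{Rot74,McL84,EK88,HKZ12}, in adaptive control \cite{BV79}, and in social learning \cite{SS00}. Recent results show how general this failure is. Slivkins, Xu and Zuo \cite{SXZ25} prove that the greedy algorithm succeeds on a finite reward structure exactly under a self-identifiability condition. Kaji, Kandori and Yamamoto \cite{KKY26} prove that smooth functions of the posterior generically fail to learn a Gaussian regression. In these models the preferred action is adopted at once.

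Positive results typically constrain or randomize actions \cite{HKZ12,BLM18,BBF20}, or give players incentives to explore \cite{MSSW22}. Closest in spirit is the work of Aghion, Bolton, Harris and Jullien \cite{ABHJ91}, where a forward-looking agent who observes payoffs without noise learns enough from small deliberate experiments in smooth quasiconcave or analytic problems. Our players see noisy outcomes and never move away from their preferred strategies.

\textbf{[Scope]} The parameter set is finite. A null set of initial states must be excluded, since the dynamics can start at a fixed point. With three or more parameter values we need a condition on the response to extremely small probabilities, stated in \textbf{(A3)} below. Theorem \ref{thm:jet} is false if that condition is simply dropped (Proposition \ref{prop:memory}).

Section \ref{sec:slow} proves the general theorem, Section \ref{sec:nash} derives the equilibrium results, and Section \ref{sec:fast} establishes the threshold.

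\section{Learning with Slow Strategy Updates}\label{sec:slow}

\subsection{Assumptions and Main Result}

\noindent\textbf{(A1)} \emph{For some integer $r\ge1$, each $u_i^s$ is $C^r$ on a neighborhood of $Q$. Moreover, $V=\sup_{i,s,q}\int\pi_i(q,y)^2\phi^s(y|q)\,dy$ is finite.}

\medskip
\noindent\textbf{(A2)} \emph{For some $\Lambda\ge0$, the map $h(\theta,\cdot)$ is $\Lambda$-Lipschitz for every $\theta$. There are deterministic numbers $b_i^k$ with $0\le a_i^k\le b_i^k<1/(1+\Lambda)$ and $\sum_k(b_i^k)^2<\infty$. The total speed}
\[
\kappa=\limsup_{k\to\infty}\frac1{\log k}\sum_{j\le k}\sum_{i\in I}d_i\,b_i^j
\]
\emph{is finite.}

\medskip
\noindent\textbf{(A3)} \emph{One of the following holds.}
\begin{itemize}
\item[(a)] \emph{Two parameters.} $|S|=2$, $\hat\theta^k=\theta^k$ and $a_i^k=b_i^k$.
\item[(b)] \emph{Generic stepsizes.} All $d_i=1$, $\hat\theta^k=\theta^k$, and $h$ is H\"older continuous in $\theta$, uniformly in $q$. Each $a_i^k$ is drawn, independently of the past and of the other stepsizes, uniformly from $[b_i^k-\delta_i^k,b_i^k]$, where $\inf_{i,k}k^p\delta_i^k>0$ for some $p>0$.
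\item[(c)] \emph{Finite precision.} $a_i^k=b_i^k$, and for some $p>0$ the broadcast $\hat\theta^k$ is $\theta^k$ conditioned on the set $\{s:\theta^k(s)\ge k^{-p}\max_{s'}\theta^k(s')\}$.
\end{itemize}

For equilibrium strategies one can take $\Lambda=0$. Cases (a) and (b) concern the unmodified dynamics of \cite{WAO20}. In case (b), Fubini's theorem turns each result below into a statement about almost every fixed sequence of stepsizes. In case (c), the system keeps the exact posterior and only leaves very unlikely parameters out of its report. The exponent $p$ can be arbitrarily large. Cases (a) and (c) require no continuity of $h$ in the belief.

\begin{theorem}\label{thm:jet}
Assume \textbf{(A1)}--\textbf{(A3)} and $\kappa<1/(2r)$. For almost every initial state, with probability 1, the beliefs converge to some $\tb$, and $(q^k)$ has a limit point $\qb$ at which
\begin{equation}\label{eq:jet}
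\partial^\beta u_i^s(\qb)=\partial^\beta u_i^{s^*}(\qb)\qquad\text{for all $i\in I$ and all multi-indices $|\beta|\le r$}
\end{equation}
holds for every $s\in[\tb]$. In particular, if $q^k$ converges, its limit has this property.
\end{theorem}

We prove the theorem through five lemmas. Lemma \ref{lem:mart} shows that a surviving parameter makes square-summable prediction errors. Lemmas \ref{lem:liouville}--\ref{lem:tv} give the volume bounds, and imply that play cannot concentrate on rapidly shrinking sets (Proposition \ref{prop:thin}). Lemma \ref{lem:sublevel} shows that small prediction errors confine play to such sets wherever \eqref{eq:jet} fails.

Let $S_0=S\setminus\{s^*\}$ and $m=|S_0|$. We may assume $m\ge1$. Define
\[
\ell^k(s)=\log\frac{\theta^k(s)}{\theta^k(s^*)},\qquad
L_s(q,y)=\log\frac{\phi^s(y|q)}{\phi^{s^*}(y|q)},\qquad
f_s(q)=\max_{i}|u_i^s(q)-u_i^{s^*}(q)|,
\]
where the logarithms may equal $-\infty$. Bayes' rule becomes $\ell^{k+1}(s)=\ell^k(s)+L_s(q^k,y^k)$. For $A\subseteq S_0$, the vectors $\ell_A^k$ and $L_A$ collect the coordinates in $A$.

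\begin{lemma}\label{lem:mart}
Assume \textbf{(A1)}, and let each $q^k$ be chosen by any rule before $y^k$ is drawn. Then $e^{\ell^k(s)}$ is a nonnegative supermartingale. With probability 1, $\theta^k$ converges to a belief $\tb$ with $s^*\in[\tb]$, and every $s\in[\tb]$ satisfies
\[
\inf_k\ell^k(s)>-\infty\qquad\text{and}\qquad\sum_kf_s(q^k)^2<\infty .
\]
\end{lemma}

\begin{proof}
The conditional mean of $e^{L_s(q^k,y^k)}$ is at most 1. Hence $e^{\ell^k(s)}$ is a supermartingale and has a finite limit. This gives the convergence of $\theta^k$ and $\tb(s^*)>0$. If $\tb(s)>0$, then $\theta^k(s)$ never vanishes, because zero is absorbing. So $\ell^k(s)\ge\log\theta^k(s)$ is bounded below.

Let $H_s(q)=\frac12\int(\sqrt{\phi^s}-\sqrt{\phi^{s^*}})^2\,dy$. The conditional mean of $e^{L_s(q^k,y^k)/2}$ is $1-H_s(q^k)\le e^{-H_s(q^k)}$. Thus
\[
\exp\Big(\tfrac12\ell^k(s)+\sum_{j<k}H_s(q^j)\Big)
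\]
is a nonnegative supermartingale, and is bounded along almost every path. It follows that $\sum_kH_s(q^k)<\infty$ for $s\in[\tb]$. Finally, the Cauchy--Schwarz inequality gives
\[
|u_i^s(q)-u_i^{s^*}(q)|^2\le 2H_s(q)\int\pi_i^2\big(\sqrt{\phi^s}+\sqrt{\phi^{s^*}}\big)^2dy\le 8VH_s(q).\qedhere
\]
\end{proof}

\subsection{Volume Bounds}

Assumptions \textbf{(A1)}--\textbf{(A3)} are in force in this subsection. The first lemma treats the two halves of one step.

\begin{lemma}\label{lem:liouville}
(i) For every nonempty $A\subseteq S_0$ and every Borel set $E\subseteq Q\times\R^A$,
\[
\int_{Q}\int_{\R^A}\int \mathbf 1_E\big(q,\,x+L_A(q,y)\big)\,\phi^{s^*}(y|q)\,dy\,dx\,dq\le\vol(E).
\]
(ii) There are numbers $\rho_k\ge1$ with $J_k:=\prod_{j<k}\rho_j\le k^{\kappa+o(1)}$ and the following property. Fix any broadcast belief and any stepsizes $a_i^k\in[0,b_i^k]$, and let $T:Q\to Q$ be the resulting map $q^k\mapsto q^{k+1}$. Then $\vol(T^{-1}E)\le\rho_k\vol(E)$ for every Borel set $E\subseteq Q$.
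\end{lemma}

\begin{proof}
(i) Integrate first in $x$. If $L_A(q,y)$ is finite, translation invariance gives the volume of the section of $E$ at $q$. If some coordinate is $-\infty$, the integral is zero. Now integrate in $y$ and $q$.

(ii) Let $\nu_k=(1+\Lambda)\max_ib_i^k$. By \textbf{(A2)}, $\sum_k\nu_k^2<\infty$ and $\sup_k\nu_k<1$. The map $T-\Id$ is $\nu_k$-Lipschitz, so $T$ is injective. Almost everywhere its derivative is $\Id+W$ with $\|W\|\le\nu_k$. Since $h_i$ does not depend on $q_i$, we have $\operatorname{tr}W=-\sum_id_ia_i^k$. Therefore
\[
\log\det(\Id+W)=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\operatorname{tr}W^j\ \ge\ -\sum_id_ib_i^k-\frac{d\,\nu_k^2}{1-\nu_k}=:-\log\rho_k .
\]
The area formula for injective Lipschitz maps gives $\vol(E)\ge\rho_k^{-1}\vol(T^{-1}E)$. Also $\log J_k=\sum_{j<k}\sum_id_ib_i^j+O(1)$, which proves the bound on $J_k$.
\end{proof}

Lemma \ref{lem:liouville} bounds the joint density of $(q^k,\ell^k)$. To bound the density of $q^k$ we must integrate over the log-odds, whose range can grow linearly in $k$ or faster. We therefore introduce auxiliary dynamics in which very unlikely parameters no longer influence play.

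\medskip
\noindent\textbf{Censored dynamics.} Fix $R_0\ge1$, and draw $(q^1,\ell^1_{S_0})$ uniformly from $Q\times[-R_0,R_0]^m$. Let $D$ be the value of this uniform density. For $R\ge R_0$, define the \emph{deletion times} and the \emph{active set} by
\[
\tau_s=\inf\{k:\ell^k(s)<-2R\},\qquad A^k=\{s\in S_0:\tau_s>k\}.
\]
If $A^k\neq\emptyset$, let $\tilde\theta^k$ be $\theta^k$ conditioned on $A^k\cup\{s^*\}$. Otherwise let $\tilde\theta^k=\theta^k$. In the censored dynamics, Bayes' rule still updates every coordinate, but the broadcast is computed from $\tilde\theta^k$ in place of $\theta^k$. We write $\Prt$ and $\Et$ for its law and expectation, and $\Pr$ for the law of the original dynamics with the same initial distribution.

The \emph{deletion record} at step $k$ is $\sigma^k=(\min\{\tau_s,k+1\})_{s\in S_0}$. It takes at most $k^m$ values and determines $A^1,\dots,A^k$. Let $G_k$ be the event that, for all $j\le k$ and $s\in S_0$,
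\[
\ell^j(s)\le R,\qquad\text{and}\qquad \ell^j(s)\le-R\ \text{ whenever } j\ge\tau_s .
\]

\begin{lemma}\label{lem:density}
Let $\sigma$ be a value of $\sigma^k$ whose active set $A$ is nonempty. For every Borel set $E\subseteq Q\times\R^A$,
\begin{equation}\label{eq:density}
\Prt\big(G_k,\ \sigma^k=\sigma,\ (q^k,\ell_A^k)\in E\big)\le DJ_k(3R)^{m-|A|}\vol(E).
\end{equation}
If every section $\{q:(q,x)\in E\}$ has volume at most $v$, this probability is at most $DJ_k(3R)^mv$. For $k\ge2$, both bounds also hold with $q^{k-1}$ in place of $q^k$.
\end{lemma}

\begin{proof}
On $G_k$ the active log-odds lie in $[-2R,R]$. So the second bound follows by applying the first to $E\cap(Q\times[-2R,R]^A)$.

We prove \eqref{eq:density} by induction. For $k=1$ we have $A=S_0$, and the bound is the definition of $D$. Let $\sigma$ be a value of $\sigma^{k+1}$ with active set $A\ne\emptyset$. It determines a value $\sigma'$ of $\sigma^k$, with active set $A'\supseteq A$. Apply the induction hypothesis and integrate the coordinates in $A'\setminus A$ over $[-2R,R]$. This shows that the law of $(q^k,\ell_A^k)$, restricted to $G_k\cap\{\sigma^k=\sigma'\}$, has density at most $D'=DJ_k(3R)^{m-|A|}$. Given the past, $y^k$ has density $\phi^{s^*}(\cdot|q^k)$. Hence Lemma \ref{lem:liouville}(i) yields
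\[
\Prt\big(G_k,\ \sigma^k=\sigma',\ (q^k,\ell_A^{k+1})\in E\big)\le D'\vol(E).
\]
The bound persists on the smaller event $G_{k+1}\cap\{\sigma^{k+1}=\sigma\}$. Since $J_k\le J_{k+1}$, this proves the last assertion of the lemma at step $k+1$.

On this smaller event the broadcast is a function of $\ell_A^{k+1}$ alone. The stepsizes of step $k$ are independent of the event and of $(q^k,\ell_A^{k+1})$. Fix them, and apply Lemma \ref{lem:liouville}(ii) for each value of $\ell_A^{k+1}$. The set of pairs $(q^k,\ell_A^{k+1})$ that the strategy update sends into $E$ has volume at most $\rho_k\vol(E)$. This gives \eqref{eq:density} at step $k+1$.
\end{proof}

The next lemma shows that censoring has a negligible effect on the law of the path.

\begin{lemma}\label{lem:tv}
Let $R=(\log K)^2$. As $K\to\infty$, we have $\Prt(G_K)\to1$, and the total variation distance between the laws of $(q^k,\theta^k)_{k\le K}$ under $\Pr$ and $\Prt$ tends to $0$.
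\end{lemma}

\begin{proof}
Apply the maximal inequality to the supermartingale $e^{\ell^k(s)}$, once from step 1 and once from step $\tau_s$. This gives
\[
\Prt(G_K^c)\le m\big(e^{R_0-R}+e^{-R}\big).
\]
The two dynamics differ only in the conditional law of $q^{k+1}$ given the history up to $(q^k,\theta^{k+1})$. Let $\Delta_k$ be the total variation distance between these two conditional laws. Consider the hybrid processes that use the censored rule before step $k$ and the original rule from step $k$ on. The laws of the $k$th and $(k+1)$st hybrids differ by at most $\Et\Delta_k$. So the distance in the lemma is at most
\begin{equation}\label{eq:hybrid}
\sum_{k<K}\Et\Delta_k\le K\,\Prt(G_K^c)+\sum_{k<K}\Et\big[\mathbf 1_{G_{k+1}}\Delta_k\big].
\end{equation}
Put $\eta=me^{-R}$, which tends to $0$ faster than every power of $1/K$. The first term on the right of \eqref{eq:hybrid} is $O(K\eta)$. We have $\Delta_k=0$ when $A^{k+1}$ is $\emptyset$ or $S_0$. On $G_{k+1}$, the deleted parameters have total probability at most $\eta$ under $\theta^{k+1}$. We now take the cases of \textbf{(A3)} in turn.

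\emph{Case (a).} Here $A^{k+1}$ is always $\emptyset$ or $S_0$, so $\Delta_k=0$.

\emph{Case (b).} Let $\alpha>0$ be the H\"older exponent, and work on $G_{k+1}\cap\{A^{k+1}\neq\emptyset\}$. Set
\[
z_i=h_i(\tilde\theta^{k+1},q_{-i}^k)-q_i^k,\qquad z_i'=h_i(\theta^{k+1},q_{-i}^k)-q_i^k .
\]
Then $|z_i-z_i'|=O(\eta^\alpha)$, and the increment of player $i$ is $a_i^kz_i$ in one dynamics and $a_i^kz_i'$ in the other. Suppose that $|z_i|>\eta^{\alpha/2}$ for all $i$. Then $z_i'/z_i=1+O(\eta^{\alpha/2})$. Dilating an interval of length $\delta$ in $[0,1]$ by a factor $1+\varepsilon>0$ moves each endpoint by at most $|\varepsilon|$. It therefore changes the uniform law by at most $4|\varepsilon|/\delta$ in total variation. Summing over the players gives $\Delta_k=O(K^p\eta^{\alpha/2})$.

It remains to bound the probability that $|z_i|\le\eta^{\alpha/2}$ for some $i$. The record $\sigma^{k+1}$ and the active log-odds determine $\tilde\theta^{k+1}$. Since $h_i$ does not depend on $q_i$, the inequality then confines $q^k$ to a set of volume $O(\eta^{\alpha/2})$. Use the last assertion of Lemma \ref{lem:density} and sum over the at most $K^m$ records. Altogether,
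\[
\Et\big[\mathbf 1_{G_{k+1}}\Delta_k\big]=O\big((K^p+K^mJ_KR^m)\,\eta^{\alpha/2}\big)
\]
uniformly in $k<K$. As $J_K$ grows at most polynomially, \eqref{eq:hybrid} tends to $0$.

\emph{Case (c).} For large $K$ we have $\eta<K^{-p}/|S|$. On $G_{k+1}$, every deleted parameter is then omitted from the broadcast in both dynamics, and a most likely parameter is not deleted. Conditioning preserves the ratios among undeleted parameters. So the two broadcasts coincide and $\Delta_k=0$ on $G_{k+1}$.
\end{proof}

Summing Lemma \ref{lem:density} over all deletion records costs a factor $k^m$, which is too large for our purpose. But there are at most $m$ deletions. On one of several widely separated time scales, all deletions so far must have occurred very early, and there the number of records is small.

\begin{proposition}\label{prop:thin}
Let $E_1,E_2,\dots\subseteq Q$ be Borel sets with $\vol(E_K)=O(K^{-\lambda})$ for some $\lambda>\kappa$, and let
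\[
\psi_K=\frac1K\,\#\{k\le K:q^k\in E_K\}.
\]
For almost every initial state, with probability 1, either $\tb=\theta^*$ or $\liminf_K\psi_K=0$.
\end{proposition}

\begin{proof}
Draw the initial state as above. Choose an integer $n\ge2$ with $m/n<\lambda-\kappa$. For a large integer $t$, set
\[
t_j=t^{\,n^j}\quad(0\le j\le m),\qquad K=t_m,\qquad R=(\log K)^2 .
\]
For $0\le j<m$, let $F_j$ be the event that $G_K$ holds, $A^K\ne\emptyset$, and no $\tau_s$ lies in $(t_j,t_{j+1}]$. If $A^K\neq\emptyset$, at most $m-1$ deletions occur by step $K$. Hence $F_0,\dots,F_{m-1}$ cover $G_K\cap\{A^K\ne\emptyset\}$.

Let $k\le t_{j+1}$. On $F_j$, each coordinate of $\sigma^k$ belongs to $\{2,\dots,t_j\}\cup\{k+1\}$. So $\sigma^k$ takes at most $t_j^m=t_{j+1}^{m/n}$ values, each with a nonempty active set. Apply Lemma \ref{lem:density} and average over $k\le t_{j+1}$ to obtain
\[
\Et\big[\mathbf 1_{F_j}\psi_{t_{j+1}}\big]\le t_{j+1}^{m/n}\,DJ_{t_{j+1}}(3R)^m\,\vol(E_{t_{j+1}})\le t_{j+1}^{\,m/n+\kappa-\lambda+o(1)} .
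\]
This tends to $0$ as $t\to\infty$.

Fix $\varepsilon>0$. Let $\mathcal B_t$ be the event that $A^K\ne\emptyset$ and $\psi_{t_j}\ge\varepsilon$ for all $j=1,\dots,m$. By Markov's inequality,
\[
\Prt(\mathcal B_t)\le\Prt(G_K^c)+\frac1\varepsilon\sum_{j<m}\Et\big[\mathbf 1_{F_j}\psi_{t_{j+1}}\big]\longrightarrow0 .
\]
The event $\mathcal B_t$ depends only on the first $K$ states, so Lemma \ref{lem:tv} gives $\Pr(\mathcal B_t)\to0$.

Now consider a path of the original dynamics with $\tb\ne\theta^*$ and $\liminf_K\psi_K>\varepsilon$. By Lemma \ref{lem:mart}, some $s\in S_0$ has log-odds bounded below, so it is never deleted once $R$ is large. The path therefore lies in $\mathcal B_t$ for all large $t$. By Fatou's lemma, such paths have probability $0$. Let $\varepsilon\downarrow0$, apply Fubini's theorem to the initial state, and let $R_0\to\infty$. The claim follows because log-odds map the interior of $\Delta(S)$ diffeomorphically onto $\R^m$.
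\end{proof}

\subsection{Proof of the Main Result}

The last ingredient is a standard sublevel set estimate (see \cite{CCW99}). A proof is included in Appendix \ref{apx}.

\begin{lemma}\label{lem:sublevel}
Let $\mathcal F$ be a finite family of functions that are $C^r$ near a compact set $X\subset\R^d$. Suppose that at each point of $X$, some $f\in\mathcal F$ has a nonzero partial derivative of order between $0$ and $r$. Then, as $\varepsilon\to0$,
\[
\vol\{q\in X:|f(q)|\le\varepsilon\text{ for all }f\in\mathcal F\}=O(\varepsilon^{1/r}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:jet}]
The beliefs converge by Lemma \ref{lem:mart}. If $\tb=\theta^*$, any limit point of $(q^k)$ will do.

Fix a nonempty $A\subseteq S_0$ and an integer $n\ge1$. Let $Z_A$ be the compact set of points of $Q$ at which \eqref{eq:jet} holds for all $s\in A$. Let
\[
X=\{q\in Q:\operatorname{dist}(q,Z_A)\ge1/n\},
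\]
with $X=Q$ if $Z_A$ is empty. Choose $\gamma$ with $r\kappa<\gamma<1/2$, and put
\[
E_K=\{q\in X:f_s(q)\le K^{-\gamma}\text{ for all }s\in A\}.
\]
Lemma \ref{lem:sublevel}, applied to the functions $u_i^s-u_i^{s^*}$ with $i\in I$ and $s\in A$, gives $\vol(E_K)=O(K^{-\gamma/r})$. Since $\gamma/r>\kappa$, Proposition \ref{prop:thin} applies. Moreover,
\[
\frac1K\,\#\{k\le K:q^k\in X\}\le\psi_K+K^{2\gamma-1}\sum_{s\in A}\sum_{k=1}^\infty f_s(q^k)^2 .
\]
On the event $[\tb]=A\cup\{s^*\}$, the last term tends to $0$ by Lemma \ref{lem:mart}, and $\liminf_K\psi_K=0$. So $q^k\notin X$ for infinitely many $k$.

There are countably many pairs $(A,n)$, so for almost every initial state this holds with probability 1 for all of them at once. Thus, for $A=[\tb]\setminus\{s^*\}$, the set $Z_A$ is nonempty and $\liminf_k\operatorname{dist}(q^k,Z_A)=0$. By compactness, $(q^k)$ has a limit point in $Z_A$.
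\end{proof}

\section{Convergence to Complete Information Equilibrium}\label{sec:nash}

In a concave game, correct first derivatives are enough to recognize an equilibrium.

\begin{theorem}\label{thm:nash}
Assume \textbf{(A1)}--\textbf{(A3)} with $r=1$. Suppose that each $u_i^{s^*}$ is concave in $q_i$, that $h$ is continuous, and that $\sum_ka_i^k=\infty$ for every $i$ with probability 1. If $\kappa<1/2$, then for almost every initial state the following hold with probability 1.
\begin{enumerate}
\item In learning with equilibrium strategies, $q^k$ converges to a point of $\EQ(\theta^*)$.
\item In learning with best response strategies, if $q^k$ converges, its limit lies in $\EQ(\theta^*)$. It does converge if each $h(\theta,\cdot)$ is a contraction in the norm $\max_i\|q_i\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use an elementary fact about nonnegative sequences. If $a^k\in[0,1]$ and $\sum_ka^k=\infty$, then
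\begin{equation}\label{eq:avg}
e^{k+1}\le(1-a^k)e^k+a^k\zeta^k\ \text{ for all }k\quad\Longrightarrow\quad\limsup_ke^k\le\limsup_k\zeta^k .
\end{equation}
Indeed, for $\zeta>\limsup_k\zeta^k$, the positive part of $e^k-\zeta$ eventually shrinks by the factor $1-a^k$ in each step.

In all cases of \textbf{(A3)} we have $\hat\theta^k\to\tb$. With equilibrium strategies, \eqref{eq:avg} gives $q^k\to g(\tb)\in\EQ(\tb)$, as in \cite[Lemma 2]{WAO20}.

With best responses, suppose that $q^k\to\qb$. The preferred strategies then tend to $h(\tb,\qb)$, so \eqref{eq:avg} gives $\qb=h(\tb,\qb)$, and hence $\qb\in\EQ(\tb)$. If $h(\tb,\cdot)$ is a contraction with modulus $\omega<1$ and fixed point $\qb$, then \eqref{eq:avg} and the uniform continuity of $h$ give
\[
\max_i\limsup_k\|q_i^k-\qb_i\|\le\omega\,\max_i\limsup_k\|q_i^k-\qb_i\| .
\]
So $q^k$ converges in this case.

Finally, let $q^k\to\qb\in\EQ(\tb)$. By Theorem \ref{thm:jet} and the first-order conditions for the belief $\tb$, every $q_i\in Q_i$ satisfies
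\[
\big\langle\nabla_{q_i}u_i^{s^*}(\qb),\,q_i-\qb_i\big\rangle=\sum_s\tb(s)\big\langle\nabla_{q_i}u_i^{s}(\qb),\,q_i-\qb_i\big\rangle\le0 .
\]
By concavity, $\qb_i$ maximizes $u_i^{s^*}(\cdot,\qb_{-i})$. Hence $\qb\in\EQ(\theta^*)$.
\end{proof}

This changes the stability picture of \cite{WAO20}. There, global stability fails as soon as one fixed point has incomplete information. Whenever Theorem \ref{thm:nash} guarantees convergence, the set $\EQ(\theta^*)$ nevertheless attracts play from almost every initial state. In particular, no pair $(\tb,\EQ(\tb))$ with $\EQ(\tb)\cap\EQ(\theta^*)=\emptyset$ is then locally stable in the sense of \cite[Definition 3]{WAO20}.

For analytic payoffs we obtain the parameter itself. This requires neither concavity nor convergence of play.

\begin{corollary}\label{cor:analytic}
Assume \textbf{(A1)}--\textbf{(A3)}. Suppose that the $u_i^s$ are real analytic near $Q$, and that no $f_s$ with $s\ne s^*$ vanishes identically on $Q$. There is $\kappa_0>0$, depending only on $Q$ and the mean payoffs, such that $\kappa<\kappa_0$ implies $\theta^k\to\theta^*$ with probability 1 from almost every initial state. In particular, this holds in every such game if $b_i^k=O(1/(k\log k))$.
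\end{corollary}

\begin{proof}
For $s\neq s^*$, the sets of points of $Q$ at which \eqref{eq:jet} holds are compact and decrease with $r$. Their intersection is empty by the identity theorem, since $Q$ is connected. So for some $r$ they are empty for all $s\ne s^*$. Take $\kappa_0=1/(2r)$ and apply Theorem \ref{thm:jet}. The stepsizes in the last sentence have $\kappa=0$.
\end{proof}

\begin{example}[Cournot competition]
Take \cite[Example 1]{WAO20} with outputs $q_1,q_2\in[0,1]$. Costs are zero, and the price is $s_1-s_2(q_1+q_2)$ plus Gaussian noise. Here $S=\{(2,1),(4,3)\}$ and $s^*=(2,1)$. The uniform belief and the profile $(1/2,1/2)$ form a fixed point, whereas $\EQ(\theta^*)=\{(2/3,2/3)\}$. The best response is $\mathbb E_\theta[s_1]/(2\mathbb E_\theta[s_2])-q_{-i}/2$, a contraction. Let $a_i^k=c_i/k$ with $c_i>0$ and $c_1+c_2<1/2$. By Theorem \ref{thm:nash}, both learning rules converge to $(2/3,2/3)$ with probability 1 from almost every initial state.
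\end{example}

\begin{example}[Market entry]\label{ex:entry}
A firm chooses a scale $q\in[0,1]$ and earns $sq-q^2/2$ plus standard Gaussian noise, where $S=\{-1,1\}$ and $s^*=1$. It prefers the scale $\max\{\mathbb E_\theta[s],0\}$. Every belief with $\theta(-1)\ge1/2$ forms a fixed point with $q=0$. This is the continuous analogue of the safe arm in \cite{Rot74}. With $a^k=c/k$ and $0<c<1/2$, Theorem \ref{thm:nash} gives $q^k\to1$ with probability 1 from almost every initial state, however pessimistic the prior.
\end{example}

\section{Learning with Fast Strategy Updates}\label{sec:fast}

We now show that the total speed is the right quantity and that $1/2$ is the right constant. Call a game with its learning rule \emph{admissible} if it satisfies the hypotheses of Theorem \ref{thm:nash} other than $\kappa<1/2$.

\begin{theorem}\label{thm:sharp}
Consider $n\ge1$ players with scalar strategies, two parameter values, and $\hat\theta^k=\theta^k$. Let $a_i^k=c_i/(k+k_0)$, where $c_i>0$, $\kappa=\sum_ic_i$ and $k_0\ge n\kappa$.
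\begin{enumerate}
\item If $\kappa\le1/2$, the conclusions of Theorem \ref{thm:nash} hold in every admissible game.
\item If $\kappa>1/2$, there is an admissible quadratic potential game with Gaussian noise, and a nonempty open set of initial states, from which learning with best response strategies converges with positive probability to a point outside $\EQ(\theta^*)$. If $n\ge2$, this probability is 1.
\item If $\max_ic_i>1/2$, learning with equilibrium strategies fails in the same way, with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Only the case $\kappa=1/2$ is new. It is proved in Appendix \ref{apx}.

\emph{Part 3, and Part 2 for $n=1$.} Say $c_1>1/2$. Give player 1 the payoff of Example \ref{ex:entry}. Give every other player the payoff $-q_i^2$ on $[0,1]$, plus independent standard Gaussian noise. The two learning rules coincide. The log-odds of $s=-1$ satisfy
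\[
\ell^{k+1}=\ell^k-2(q_1^k)^2-2q_1^k\xi^k,
\]
with independent standard normal $\xi^k$. As long as they stay positive, $q_1^k$ equals the deterministic number $x_k=q_1^1\prod_{j<k}(1-a_1^j)=O(k^{-c_1})$. Choose $\Gamma>0$ with $\sum_kx_k^2\le\Gamma$ for all $q_1^1\in[0,1]$. By Kolmogorov's inequality, all partial sums of $\sum_k2x_k\xi^k$ are at most $3\sqrt\Gamma$ in absolute value with probability at least $5/9$. If $\ell^1>2\Gamma+3\sqrt\Gamma$, then on this event $\ell^k$ stays positive and $q_1^k\to0$. The complete information equilibrium has $q_1=1$.

\emph{Part 2 for $n\ge2$.} We construct a game in which almost all of the volume contraction falls on the one informative direction. Choose $\omega\in(0,1)$ with $\omega\kappa>1/2$, and let
\[
B=(1-\omega)\Id+\omega\mathbf 1\mathbf 1^\top,\qquad C=\operatorname{diag}(c_1,\dots,c_n).
\]
The matrix $BC$ has positive entries, and its row sums $(1-\omega)c_i+\omega\kappa$ lie in $[\omega\kappa,\kappa]$. By the Perron--Frobenius theorem, its largest eigenvalue $\mu$ lies in $(1/2,\kappa]$ and has a positive eigenvector $v$. Transposing gives $v^\top CB=\mu v^\top$. Since $n\geq2$, we can choose a small vector $w\ne0$ with $v^\top Cw=0$. Let $Q_i=[-1,1]$, $S=\{-1,1\}$, $s^*=1$, and
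\[
u_i^s(q)=-\tfrac12q^\top Bq+s\,\frac{w_i}{v_i}\,v^\top q .
\]
The outcome is the payoff vector $u^s(q)+\xi$, with $\xi$ standard normal in $\R^n$.

Write $z(\theta)=\mathbb E_\theta[s]\in[-1,1]$. The game with belief $\theta$ has the strictly concave potential $-\frac12q^\top Bq+z(\theta)w^\top q$. For small $w$, its unique equilibrium is $z(\theta)B^{-1}w$. The best response profile is the projection of $q-Bq+z(\theta)w$ onto $Q$. It is Lipschitz in $q$ with $\Lambda\le n-1$, so the game is admissible. Put $t_k=1/(k+k_0)$. While the projection is inactive,
\begin{equation}\label{eq:lq}
q^{k+1}=(\Id-t_kCB)\,q^k+t_k\,z(\theta^{k+1})\,Cw .
\end{equation}
The symmetric matrix $C^{1/2}BC^{1/2}$ has its eigenvalues in $[\mu_0,\mu]$ for some $\mu_0>0$, and $t_k\mu<1$. So in the norm $\|q\|_C=\|C^{-1/2}q\|$, the matrix $\Id-t_kCB$ has norm at most $1-t_k\mu_0$. Hence \eqref{eq:lq} preserves the ball $\|q\|_C\le\|Cw\|_C/\mu_0$. Take $w$ so small that this ball lies in $Q$ and the projection is inactive on it for every belief.

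Let $q^1$ lie in the ball, and let $\theta^1$ be any prior with full support. Multiplying \eqref{eq:lq} by $v^\top$ gives
\[
v^\top q^{k+1}=(1-\mu t_k)\,v^\top q^k .
\]
Thus $v^\top q^k$ is deterministic and $O(k^{-\mu})$. The same is true of the vector $e^k=u^{-1}(q^k)-u^1(q^k)$, which is therefore square-summable. The log-odds have increments $\langle e^k,\xi^k\rangle-\frac12\|e^k\|^2$, so they converge to a finite limit with probability 1. Consequently $z(\tb)<1$. Subtracting $z(\tb)B^{-1}w$ from both sides of \eqref{eq:lq} and applying \eqref{eq:avg} with $a^k=t_k\mu_0$, we obtain
\[
q^k\to z(\tb)B^{-1}w\ne B^{-1}w .\qedhere
\]
\end{proof}

The constant in Theorem \ref{thm:jet} is also optimal for every $r$. Take one player with $Q=[0,1]$, $S=\{-1,1\}$, standard Gaussian noise and $u^s(q)=-q+sq^r/(2r)$. She always prefers $q=0$. With stepsizes $c/(k+k_0)$ we have $q^k=O(k^{-c})$, deterministically. If $c>1/(2r)$, then $\sum_k(q^k)^{2r}<\infty$ and both parameters survive. Yet their $r$th derivatives at $0$ differ.

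Finally, Theorem \ref{thm:jet} needs some condition like \textbf{(A3)}. The vanishing probabilities of rejected parameters store a record of past play, and a rule that reads this record can steer.

\begin{proposition}\label{prop:memory}
For every $c\in(0,1)$, there is a one-player model with $|S|=6$, $\hat\theta^k=\theta^k$ and $a^k=c/k$ that satisfies \textbf{(A1)} and \textbf{(A2)}, in which the conclusion of Theorem \ref{thm:jet} for $r=1$ fails with probability 1 on a nonempty open set of initial states.
\end{proposition}

The proof is in Appendix \ref{apx}.

\section{Concluding Remarks}

Bayes' rule does not contract volume in log-odds, so the contraction that traps play at a wrong fixed point has to come from the players' adjustment. When their total speed is below $1/2$ there is too little of it, and play can settle only at an equilibrium of the true game. The price is slow convergence: even with a fixed target, the distance to it decays only like $k^{-c}$.

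Three questions remain open. The rule in Proposition \ref{prop:memory} is discontinuous and is not a best response, so we do not know whether Theorem \ref{thm:nash} needs \textbf{(A3)}. For equilibrium strategies, we have not decided the range $\max_ic_i\le1/2<\sum_id_ic_i$. Finally, our censoring argument uses the finiteness of $S$, and we do not know which forms of inertia overcome the failures that occur with a continuum of parameters \cite{KKY26}.

\begin{thebibliography}{99}

\bibitem{ABHJ91} P. Aghion, P. Bolton, C. Harris and B. Jullien. Optimal learning by experimentation. \emph{Review of Economic Studies} 58, 1991.

\bibitem{BBF20} S. Bervoets, M. Bravo and M. Faure. Learning with minimal information in continuous games. \emph{Theoretical Economics} 15, 2020.

\bibitem{BV79} V. Borkar and P. Varaiya. Adaptive control of Markov chains, I: Finite parameter set. \emph{IEEE Transactions on Automatic Control} 24, 1979.

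\bibitem{BLM18} M. Bravo, D. Leslie and P. Mertikopoulos. Bandit learning in concave $N$-person games. \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{CCW99} A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. \emph{Journal of the American Mathematical Society} 12, 1999.

\bibitem{EK88} D. Easley and N. Kiefer. Controlling a stochastic process with unknown parameters. \emph{Econometrica} 56, 1988.

\bibitem{EA83} I. Eshel and E. Akin. Coevolutionary instability of mixed Nash solutions. \emph{Journal of Mathematical Biology} 18, 1983.

\bibitem{FVLMP20} L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. arXiv:2010.09514, 2020.

\bibitem{FL93} D. Fudenberg and D. Levine. Self-confirming equilibrium. \emph{Econometrica} 61, 1993.

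\bibitem{HKZ12} J. M. Harrison, N. B. Keskin and A. Zeevi. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. \emph{Management Science} 58, 2012.

\bibitem{KKY26} T. Kaji, M. Kandori and Y. Yamamoto. Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026, 2026.

\bibitem{Kak48} S. Kakutani. On equivalence of infinite product measures. \emph{Annals of Mathematics} 49, 1948.

\bibitem{MSSW22} Y. Mansour, A. Slivkins, V. Syrgkanis and Z. S. Wu. Bayesian exploration: Incentivizing exploration in Bayesian games. \emph{Operations Research} 70, 2022.

\bibitem{McL84} A. McLennan. Price dispersion and incomplete learning in the long run. \emph{Journal of Economic Dynamics and Control} 7, 1984.

\bibitem{Rot74} M. Rothschild. A two-armed bandit theory of market pricing. \emph{Journal of Economic Theory} 9, 1974.

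\bibitem{SXZ25} A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

\bibitem{SS00} L. Smith and P. S{\o}rensen. Pathological outcomes of observational learning. \emph{Econometrica} 68, 2000.

\bibitem{WAO20} M. Wu, S. Amin and A. Ozdaglar. Multi-agent Bayesian learning with adaptive strategies: Convergence and stability. arXiv:2010.09128, 2020.

\bibitem{WAO22} M. Wu, S. Amin and A. Ozdaglar. Convergence and stability of coupled belief--strategy learning dynamics in continuous games. arXiv:2206.05637, 2022.

\end{thebibliography}

\appendix
\section{Supplementary Proofs}\label{apx}

\begin{proof}[Proof of Lemma \ref{lem:sublevel}]
By compactness, it suffices to prove the bound on a ball around each $q_0\in X$. If some $f\in\mathcal F$ has $f(q_0)\neq0$, the sublevel set misses a small ball for small $\varepsilon$. Otherwise, some $f\in\mathcal F$ has a nonzero derivative of order $n\in\{1,\dots,r\}$ at $q_0$. A nonzero symmetric multilinear form does not vanish identically on the diagonal. So there are a unit vector $e$, a constant $c>0$ and a ball around $q_0$ on which $|\partial_e^nf|\ge c$.

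Restrict $f$ to a chord of this ball parallel to $e$, and suppose that $\{|f|\le\varepsilon\}$ has length $\lambda>0$ on the chord. This set contains $n+1$ points at mutual distance at least $\lambda/(2n+1)$. They can be chosen one at a time, since $n$ intervals of length $2\lambda/(2n+1)$ cannot cover the set. The $n$th divided difference of $f$ at these points equals $\partial_e^nf/n!$ at some point of the chord. Hence
\[
\frac{c}{n!}\le(n+1)\,\varepsilon\Big(\frac{2n+1}{\lambda}\Big)^n .
\]
So $\lambda=O(\varepsilon^{1/n})=O(\varepsilon^{1/r})$, uniformly over chords. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}, Part 1]
It suffices to prove the conclusion of Theorem \ref{thm:jet} for $r=1$, since the proof of Theorem \ref{thm:nash} uses $\kappa<1/2$ nowhere else. For the present stepsizes, the proof of Lemma \ref{lem:liouville} gives $J_k=O(k^{1/2})$. Since $|S|=2$, the censored and original dynamics coincide for every $R$. Write $S_0=\{s\}$. Define $X$ as in the proof of Theorem \ref{thm:jet} with $A=\{s\}$, and draw the initial state as in Lemma \ref{lem:density}.

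Fix $R\ge R_0$. Let $F$ be the event that $\tb(s)>0$, that $|\ell^k(s)|\le R$ for all $k$, and that $q^k\in X$ for all large $k$. For $\varepsilon\in(0,1)$, let $E_K=\{q\in X:f_s(q)\le\varepsilon K^{-1/2}\}$. The number of $k\in(K,2K]$ with $f_s(q^k)>\varepsilon K^{-1/2}$ is at most $K\varepsilon^{-2}\sum_{k>K}f_s(q^k)^2$. On $F$ this is $o(K)$ by Lemma \ref{lem:mart}. Thus on $F$, for all large $K$, at least half of the steps $k\in(K,2K]$ have $q^k\in E_K$. No deletion occurs on $F$. Fatou's lemma and Lemmas \ref{lem:density} and \ref{lem:sublevel} now give
\[
\Pr(F)\le\liminf_{K\to\infty}\frac2K\sum_{K<k\le2K}\Pr(F,\ q^k\in E_K)\le\liminf_{K\to\infty}6RDJ_{2K}\vol(E_K)=O(\varepsilon).
\]
Hence $\Pr(F)=0$. When $\tb(s)>0$, the sequence $\ell^k(s)$ is bounded. Letting $R\to\infty$ shows that, with probability 1, $\tb(s)>0$ implies $q^k\notin X$ infinitely often. Apply Fubini's theorem, let $R_0\to\infty$, and conclude as in the proof of Theorem \ref{thm:jet}.
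\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:memory}]
Let $Q=[-1,1]$, and let the payoff be $u^s(q)+\xi$ with $\xi$ standard normal. The six mean payoffs are
\[
0\ \ (\text{the true one}),\qquad q,\qquad \pm1,\qquad\pm\sqrt{2+q}.
\]
In step $k$, the log-odds of $s$ increase by $u^s(q^k)\xi^k-u^s(q^k)^2/2$. The noise cancels in the sum over each $\pm$ pair. Let $-T^k$ be the sum of the log-odds of the pair $\pm1$, and let $-(Y^k+2T^k)$ be the corresponding sum for the pair $\pm\sqrt{2+q}$. Then $T^k$ and $Y^k$ are functions of $\theta^k$, and
\[
T^{k+1}=T^k+1,\qquad Y^{k+1}=Y^k+q^k .
\]
For a belief with full support and $T>0$, put $x=Y/T$ and let $h(\theta)$ be the projection of $-x/c$ onto $Q$. For other beliefs let $h(\theta)=0$.

Take $T^1\in(1,2)$. While the projection is inactive,
\[
x^{k+1}=x^k+\frac{q^k-x^k}{T^1+k},\qquad q^{k+1}=q^k-\frac{cq^k+x^{k+1}}{k}.
\]
So in step $k$ the vector $(q^k,x^k)$ is multiplied by
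\[
\Id+\frac Nk+O(k^{-2}),\qquad N=\begin{pmatrix}-c&-1\\1&-1\end{pmatrix}.
\]
The eigenvalues of $N$ are complex conjugates with real part $-(1+c)/2$. In the norm given by an eigenbasis, the displayed matrix has norm at most $1-(1+c)/(2k)+O(k^{-2})$. Therefore
\[
\|(q^k,x^k)\|=O\big(\|(q^1,x^1)\|\,k^{-(1+c)/2}\big),
\]
uniformly in $T^1\in(1,2)$. On the open set of initial states where $T^1\in(1,2)$ and $(q^1,x^1)$ is small, the projection is never active. There $q^k$ is deterministic, square-summable and tends to $0$. The parameter with mean payoff $q$ then survives with probability 1, although its derivative at $0$ is wrong.
\end{proof}

\end{document}
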